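# How Much Resource Does It Take to Train a Classifier on Noisy Features?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training of linear predictors when features must be acquired at a cost: spending resource $r$ on a feature reveals it with Gaussian noise of variance $1/r$. We show that, for every convex Lipschitz loss and every distribution of bounded features, excess risk $\epsilon$ over an $\ell_1$ ball in $d$ dimensions can be reached efficiently with total resource $\tilde O(d/\epsilon^2)$. This is optimal up to logarithmic factors. Training a support vector machine therefore costs about as much as estimating the mean of its features. The resource must be allocated adaptively between both features and examples. A fixed split between features loses a factor $\tilde\Theta(\min\{d,\epsilon^{-2}\})$, and an equal budget for all examples requires resource $\tilde\Omega(\epsilon^{-4})$.

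## 1 Introduction

The quality of a training set is often bought with a physical resource, such as integration time, transmitted power or radiation dose. The designer then chooses how many examples to collect, which of them to measure carefully, and which sensors to favor.

Richman and Mannor [1] formulated feature acquisition as a resource allocation problem. For noisy training data they treated the square loss with the same budget for every example. They showed that allocating according to the current classifier improves their regret bound by a factor of the dimension $d$. Three matters remained open:

- Their training analysis does not cover the hinge loss, although support vector machines (SVM) are their main motivation.
- The factor $d$ compares two upper bounds, so it need not be a real gain.
- Dividing the resource between examples was left to future research.

We answer the question behind all three: what is the least total resource with which a classifier can be trained?

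The difficulty is the kink of the hinge loss. A gradient method uses about $\epsilon^{-2}$ examples, and must know on which side of the kink each one lies. For an example at distance $\epsilon$ from the kink this costs $\epsilon^{-2}$, which suggests a total of $\epsilon^{-4}$. We show that this cost is avoidable, with no margin, density or smoothness assumption. For the hinge loss and a constant norm bound the picture is as follows. A tilde hides powers of $\log(d/\epsilon)$.

| Allocation | Total resource |
|---|---|
| Split between features fixed in advance | $\tilde\Theta(d\epsilon^{-2}\min\{d,\epsilon^{-2}\})$ |
| Same budget for every example | $\tilde\Omega(d\epsilon^{-2}+\epsilon^{-4})$ |
| Adaptive between features and examples | $\tilde\Theta(d\epsilon^{-2})$ |

**Related works.** Cesa-Bianchi, Shalev-Shwartz and Shamir [2] learn from noisy copies of each example, for the square loss and other analytic losses. When a few attributes of each example are seen exactly, Hazan and Koren [3] solve lasso regression with $O(d\log d/\epsilon^2)$ attributes, by sampling attributes in proportion to the weights. Their bound for non-smooth support vector regression is superpolynomial in $1/\epsilon$. In that model $d$ observations reveal an example completely, whereas no finite resource does so here. The primal–dual method of Clarkson, Hazan and Woodruff [4] solves margin problems on $n$ examples with $\tilde O((n+d)/\epsilon^2)$ reads. At $n\approx\epsilon^{-2}$ this again contains $\epsilon^{-4}$.

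Our problem is an instance of conditional stochastic optimization. There the standard bound for a non-smooth outer function is of order $\epsilon^{-4}$ noisy copies of the whole feature vector [5]. Measurement allocation has also been studied recently for noisy kernel SVMs [6] and for quantum classifiers [7].

To our knowledge, existing techniques lead to two bounds for our problem. Allocation in proportion to the weights, as in [1, 3, 4], gives $\tilde O(d\epsilon^{-2}+\epsilon^{-4})$. Multilevel Monte Carlo [8] with a union bound over classifiers gives $\tilde O(d^2\epsilon^{-2})$, through a non-convex objective. At $d=1/\epsilon$ both are of order $\epsilon^{-4}$, while the true answer is $\epsilon^{-3}$.

Our algorithm borrows several ideas:

- Randomized multilevel estimation [9] and extra sampling near a threshold [10].
- Adding and dropping constraints under a determinant potential, from cutting-plane methods [11] and online row sampling [12].
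- Reusing held-out data until the first alarm, from adaptive data analysis [13].

**Contributions.**

- We give an efficient algorithm with total resource $\tilde O(d/\epsilon^2)$ for every convex Lipschitz loss, and a matching lower bound for the hinge loss.
- We determine the minimax benefit of adaptive allocation between features, up to logarithmic factors. It is a factor $d$ whenever $d\le\epsilon^{-2}$.
- We show that unequal allocation between examples is necessary as well.

Section 2 defines the problem and states the main theorem. Section 3 presents the algorithm. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Learning from noisy data under a total budget

Examples $(x,y)$ are drawn independently from an unknown distribution, with $x\in[-1,1]^d$ and $d\ge2$. The loss $\ell(u,y)$ is convex and 1-Lipschitz in $u\in[-B,B]$. Let
$$F(w)=\mathbb E\,\ell(w\cdot x,y),\qquad F^*=\min_{|w|_1\le B}F(w).$$
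As in Section 5 of [1], the training features are noisy and the test features are clean.

Drawing an example reveals only its label. The learner may *measure* feature $i$ of any example drawn so far, using a resource $r>0$ of its choice. It receives $x_i+\mathcal N(0,1/r)$, with independent noise for each measurement. All choices may depend on earlier observations.

A learner has *budget* $R$ if it makes finitely many measurements whose resources always sum to at most $R$. It is *$\epsilon$-accurate* if, for every distribution, it returns $\hat w$ with $|\hat w|_1\le B$ such that $F(\hat w)\le F^*+\epsilon$ with probability at least $3/4$.

**Theorem 1.** *For every such loss and every $0<\epsilon\le B$, Algorithm 1 is $\epsilon$-accurate with budget*
$$R=O\!\left(\frac{dB^2}{\epsilon^2}\log^{10}\frac{2dB}{\epsilon}\right).$$
*It draws $\tilde O(dB^2/\epsilon^2)$ examples and solves at most one convex quadratic program of size $\tilde O(d)$ for each. Only $\tilde O(d)$ examples are measured again after the round in which they were drawn.*

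**Example 1: Classification.** The hinge loss $\max(0,1-yu)$ and the logistic loss satisfy the assumptions. So an $\ell_1$-constrained SVM can be trained with resource $\tilde O(dB^2/\epsilon^2)$.

**Example 2: Regression.** The same bound holds for the absolute, quantile and support vector regression losses. If $|y|\le B$, the square loss is $4B$-Lipschitz, and rescaling gives $\tilde O(dB^4/\epsilon^2)$.

## 3 The allocation algorithm

Replacing $\ell(u,y)$ by $\ell(Bu,y)/B$ and $\epsilon$ by $\epsilon/B$, we may assume $B=1$.

We may also assume that the loss is the absolute loss. Given $y$, draw a threshold $b\in[-1,1]$ whose distribution function on $[-1,1)$ is $(1+\ell'_+(\cdot,y))/2$, where $\ell'_+$ is the right derivative. Then $u\mapsto\mathbb E_b|u-b|$ has the same right derivative as $\ell(\cdot,y)$. Up to an additive constant,
$$F(w)=\mathbb E\,|w\cdot x-b|,$$
and the learner knows $b$.

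Let $h$ be the largest power of two not exceeding $\kappa\epsilon$, where $\kappa>0$ is a small absolute constant. Set
$$L=\lceil\log_2(d/h)\rceil,\qquad \lambda=dL^2,\qquad N=\lambda L^2,\qquad T=\lambda L/h^2,\qquad \eta=h/160 .$$

### 3.1 Allocation between features

We give each feature several *layers* of increasing quality. Let $K=\lceil\log_2d\rceil$ and $c_k=2^k/d$ for $0\le k\le K$. There are $D=d(K+1)\le dL$ pairs $(i,k)$. A vector $v\in\mathbb R^D$ represents the classifier $w=Mv$, where
$$(Mv)_i=\sum_{k=0}^K\sqrt{c_k}\,v_{ik}.$$

A *reading of $x$ at scale $s$* is the vector
$$M^\top x+sL^{-2}\xi,\qquad \xi\sim\mathcal N(0,I_D).$$
Its entry $(i,k)$ is obtained by measuring $x_i$ with resource $c_kL^4/s^2$ and multiplying by $\sqrt{c_k}$. We buy an entry only when it is first needed.

At any time the layers $0,\dots,k_i$ of feature $i$ are *open*. Let $A$ be the set of open pairs, and define
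$$\rho_i=\sum_{k\le k_i}c_k,\qquad m=\sum_i\rho_i,\qquad V=\{v:\ v\text{ is supported on }A,\ |Mv|_1\le1\}.$$
The open entries of a reading cost $mL^4/s^2$. Initially $m=1$, and opening every layer would make $m$ of order $d$. We will keep $m\le7L^2$.

### 3.2 Allocation between examples

An example is examined at scales $s=1,\frac12,\dots,h$ until it is clear on which side of the kink it lies. Scale $s$ is allowed only with probability $s^2$, so all scales have the same bound on their expected cost. A gradient found at scale $s$ is multiplied by $s^{-2}$ to remove the bias.

These large weights would destabilize ordinary gradient descent. We therefore store some examples that lie near the kink, and use them to slow the classifier in their directions.

A stored example $j$ has a vector $p_j\in\mathbb R^D$ and a number $a_j$, which records the classifier's movement along $p_j$. It is *live* until $|a_j|\ge1$ and *retired* afterwards. Define
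$$H=\lambda I+\sum_{j\text{ live}}p_jp_j^\top,\qquad 
\|g\|_*=\max\{g\cdot z:\ z\text{ is supported on }A,\ z^\top Hz\le1\}.$$
Computing $\|g\|_*$ requires only open entries.

It remains to decide when to open a layer. For $k\ge1$ let
$$e_{ik}=\frac{\mathbf 1_{ik}}{\sqrt{c_k}}-\frac{\mathbf 1_{i,k-1}}{\sqrt{c_{k-1}}},\qquad 
f_{ik}=e_{ik}\cdot\Big(\lambda v+\sum_ja_jp_j\Big).$$
Here $\mathbf 1_{ik}$ is a coordinate vector, and the sum is over all stored examples. Since $Me_{ik}=0$, moving along $e_{ik}$ transfers weight to a better layer without changing the classifier. The number $f_{ik}$ measures the accumulated pressure to make this move. We monitor it for the first closed layer of each feature.

**Algorithm 1: Learning with allocation between features and examples**

Initialize $v=0$ and $k_i=0$ for all $i$, with $n=0$ stored examples. For $t=1,\dots,T$:

1. If $|v|_2>L$ or $n=N$, give up and return $0$. Otherwise record $w_t=Mv$.
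2. Draw $(x,b)$ and an independent $U$ uniform on $[0,1]$. Set $g=0$.
3. For $s=1,\frac12,\dots,h$, as long as $U\le s^2$, take a new reading $q$ at scale $s$ and test it.
   - If $\|q\|_*>80s$, call the example *wide*. If also $U\le20\eta s$, store it as live: increase $n$ and set $a_n=0$ and $p_n=q'/(80s)$, where $q'$ is a new reading at scale $s$. In either case go to step 4.
   - Otherwise, if $|v\cdot q-b|>s$, call the example *clear*. Measure each feature $i$ with resource $\rho_i/s^2$ to obtain $\tilde x$. Set $g=\eta s^{-2}\,\mathrm{sign}(v\cdot q-b)\,M^\top\tilde x$ and go to step 4.
4. Compute $v^+=\arg\min_{z\in V}\ g\cdot z+\frac12(z-v)^\top H(z-v)$.
5. For each live $j$, add $p_j\cdot(v^+-v)$ to $a_j$, and retire $j$ if $|a_j|\ge1$. Set $v=v^+$.
6. For each $i$ with $k_i<K$, increase $k_i$ by one if $|f_{i,k_i+1}|\ge2\lambda$.

Return $\hat w=\frac1T\sum_tw_t$. The algorithm also gives up if a measurement would bring its total resource above $700\,TL^7$.

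*Remark 1.* A wide example produces no gradient, which biases the updates. The proof charges this bias to the stored examples. A retired example repays its charge through a negative term in the regret, and a determinant argument shows that few examples remain live.

## 4 Performance analysis

This section concerns the hinge loss, with $B\ge4$ and $\epsilon\le1/64$. The first result shows that Theorem 1 is optimal up to its logarithmic factor.

**Theorem 2.** *Every $\epsilon$-accurate learner has budget $R\ge dB^2/(64\epsilon^2)$.*

A learner has a *fixed split* if it chooses $R_1,\dots,R_d$ in advance, with sum $R$, and spends at most $R_i$ on feature $i$. It may still divide each $R_i$ between examples adaptively.

**Theorem 3.** *Let $d_0=\min\{d-1,\lfloor(B/(256\epsilon))^2\rfloor\}$. Every $\epsilon$-accurate learner with a fixed split has budget*
$$R\ge2^{-18}\,d_0\,\frac{dB^2}{\epsilon^2}.$$
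*The uniform split attains this bound up to logarithmic factors.*

**Corollary 1.** *Adapting the split between features reduces the minimax resource by a factor $\tilde\Theta(\min\{d,B^2/\epsilon^2\})$.*

Finally we consider the training protocol of [1], in which all examples receive the same budget.

**Theorem 4.** *Let $B=4$ and let $\epsilon$ be sufficiently small. Suppose that an $\epsilon$-accurate learner draws $n$ examples and has budget $r$ for each, which it may divide adaptively between features. Then $nr=\Omega(\epsilon^{-4}/\log^3(1/\epsilon))$.*

## 5 Conclusion

We determined, up to logarithmic factors, the total resource needed to train a linear classifier from noisy features. A non-smooth loss is no more expensive than a linear one, provided that the resource is allocated between both features and examples.

Several questions remain. Our algorithm returns to $\tilde O(d)$ stored examples, and we do not know whether this is necessary. We have not optimized the logarithmic factors, which are too large for direct practical use. It would also be interesting to treat kernel classifiers and other relations between resource and noise.

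## 6 Appendix

### Proof of Theorem 1

All implicit constants are absolute and independent of $\kappa$. By decreasing $\kappa$ we may assume that $L$ exceeds any given constant. We analyze the algorithm without its cap on total resource, and restore the cap at the end.

A subscript $t$ on a state variable denotes its value at the start of round $t$. We write $\|\cdot\|_t$ for the corresponding seminorm $\|\cdot\|_*$. From its definition,
$$\|g\|_t^2\le g^\top H_t^{-1}g,\qquad \|g\|_t\le|g_{A_t}|_2/\sqrt\lambda,\tag{1}$$
where $g_{A_t}$ is the restriction of $g$ to the open pairs. Let $\tau\le T$ be the number of rounds that pass step 1.

Fix a minimizer $w^*$ of $F$ on the unit $\ell_1$ ball. Let $v^*$ and $v^\circ$ represent $w^*$ using only layer $K$ and only layer $0$, respectively. Then $|v^*|_2\le1$, because $c_K\ge1$. Also $v^\circ\in V_t$ for all $t$, and
$$v^*-v^\circ=\sum_iw_i^*\sum_{k=1}^Ke_{ik}.\tag{2}$$
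For the example of round $t$, put $u_t=w_t\cdot x-b$ and $u_t^*=w^*\cdot x-b$.

For the analysis, generate the test readings of each round at all scales, whether or not they are bought. There are at most $L$ scales. Running the tests without the condition $U\le s^2$ gives a stopping scale $S_t$ and a type: wide, clear, or *undecided* if no test fires. In the last case set $S_t=h$. The scale and type are independent of $U_t$.

Generate the noise of the stored readings in advance, as the rows of a standard Gaussian $N\times D$ matrix $\Xi$. Let $a_t\in\mathbb R^N$ list the numbers $a_j$ at time $t$, padded with zeros.

Let $\mathcal G$ be the event that the following hold for all $t\le\tau$.

- **(G1)** The noise $\xi$ of each test reading or newly stored reading of round $t$ satisfies $|\xi|_2\le L^2\sqrt\lambda$, $|\xi\cdot v_t|\le L^2/2$ and $|\xi\cdot v^*|\le L^2/2$.
- **(G2)** If $\tilde x$ is measured in round $t$, then $\sum_i\rho_i(\tilde x_i-x_i)^2\le\lambda S_t^2$.
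- **(G3)** $\|\Xi\|_{\rm op}\le3\sqrt N$.
- **(G4)** For every $(i,k)\notin A_t$, $\ |(\Xi^\top a_{t+1})_{ik}|\le L|a_{t+1}|_2$.

**Lemma 1.** $\ \mathbb P(\mathcal G^c)\le e^{O(L)-L^2/8}$.

*Proof.* We use the scalar Gaussian tail bound and the following fact [14]. A standard Gaussian $n_1\times n_2$ matrix has operator norm above $\sqrt{n_1}+\sqrt{n_2}+u$ with probability at most $e^{-u^2/2}$.

In (G1), $\xi$ is independent of $v_t$, and $|v_t|_2\le L$. This includes a stored reading, since its row of $\Xi$ has not been used before. In (G2), the sum divided by $S_t^2$ is chi-squared with $d$ degrees of freedom. For (G3), note that $D\le N$.

For (G4), fix $(i,k)$ with $k\ge1$. Consider a modified run, with the same randomness, that never opens this pair. That run does not use column $(i,k)$ of $\Xi$. Conditionally on its vector $a_{t+1}$, the variable $(\Xi^\top a_{t+1})_{ik}$ is therefore $\mathcal N(0,|a_{t+1}|_2^2)$. If $(i,k)\notin A_t$ in the real run, the two runs have the same $a_{t+1}$. So this condition fails with probability at most $2e^{-L^2/2}$.

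There are $e^{O(L)}$ conditions, and each fails with probability at most $2e^{-L^2/8}$. ∎

Put $\Delta_t=v_{t+1}-v_t$ and $\phi_t=g_t+H_t\Delta_t$. In a round that stores an example, $g_t=\Delta_t=0$. Optimality in step 4 gives
$$\phi_t\cdot(z-v_{t+1})\ge0\qquad\text{for all }z\in V_t.\tag{3}$$
Taking $z=v_t$ and using the definition of $\|\cdot\|_t$, we get
$$\Delta_t^\top H_t\Delta_t\le-g_t\cdot\Delta_t\le\|g_t\|_t^2.\tag{4}$$
Define $Y_t=h^2S_t^{-2}\,\mathbf 1\{U_t\le S_t^2\}$. Then $Y_t\le1$, and its conditional mean given the past is $h^2$.

**Lemma 2.** *On $\mathcal G$ the following hold throughout the run.*

1. *$\|g_t\|_t^2\le Y_t$, and $|a_j|\le2$ for every stored example.*
2. *If example $j$ is stored in round $t$, then $|u_t|\le3S_t$ and $\|p_j\|_t\ge1/2$.*
3. *The number of live examples is $O(\lambda)$.*

*Proof.* By (G1) and (1), every reading $q$ taken in round $t$ at scale $s$ satisfies
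$$\|q-M^\top x\|_t\le s,\qquad |v_t\cdot q-b-u_t|\le s/2.\tag{5}$$

If a gradient is formed at scale $s$, the example is not wide, so $\|M^\top x\|_t\le81s$. By (G2) and (1), $\|M^\top(\tilde x-x)\|_t\le s$. Hence $\|g_t\|_t\le82\eta/s\le h/s$. By (4), every live $j$ has $(p_j\cdot\Delta_t)^2\le1$. Since $|a_j|<1$ before each update, part 1 follows.

Suppose that the example is wide at scale $s<1$. It was not clear at scale $2s$, so (5) gives $|u_t|\le3s$. For $s=1$ this holds because $|u_t|\le2$. Applying (5) to both $q$ and $q'$ gives $\|q'\|_t\ge78s$. This proves part 2.

For part 3, let $p^{(1)},\dots,p^{(\nu)}$ be the live vectors at some time, in order of storage. Put $G_l=\lambda I+\sum_{l'\le l}p^{(l')}p^{(l')\top}$. When $p^{(l)}$ was stored, its predecessors in this list were live, so the matrix $H$ at that time dominated $G_{l-1}$. By (1) and part 2, $p^{(l)\top}G_{l-1}^{-1}p^{(l)}\ge1/4$. The matrix determinant lemma gives
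$$(5/4)^\nu\le\det(G_\nu/\lambda)\le\Big(1+\sum_l|p^{(l)}|_2^2/\lambda\Big)^D=e^{O(DL)}.$$
Here we used $\nu\le N$ and $|p^{(l)}|_2\le(2\sqrt d+\sqrt\lambda)/(80h)$. Since $DL\le\lambda$, the claim follows. ∎

The next lemma bounds the cost of the open layers.

**Lemma 3.** *On $\mathcal G$ we have $|f_{ik}|\le3\lambda$ at all times, and $m_t\le7L^2$ for all $t\le\tau$.*

*Proof.* Each $g_t$ lies in the range of $M^\top$, and $Me_{ik}=0$. Moreover, $\sum_{t'<t}H_{t'}\Delta_{t'}=\lambda v_t+\sum_ja_{j,t}p_j$. This gives two expressions for $f_{ik}$:
$$f_{ik,t}=\sum_{t'<t}e_{ik}\cdot\phi_{t'}=e_{ik}\cdot z_t,\qquad\text{where } z_t=\lambda v_t+\frac{\Xi^\top a_t}{80L^2}.\tag{6}$$

We claim that initially, and after every round,
$$2\lambda\le|f_{ik}|\le3\lambda\ \ (1\le k\le k_i),\qquad |f_{ik}|<2\lambda\ \ (k=k_i+1),\qquad |f_{ik}|\le\lambda\ \ (k\ge k_i+2).$$
Initially all $f_{ik}$ vanish and $k_i=0$. Consider the effect of round $t$ before step 6.

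- If $1\le k\le k_i$, both $v_{t+1}\pm e_{ik}$ lie in $V_t$. By (3), $e_{ik}\cdot\phi_t=0$, so $f_{ik}$ does not change.
- If $k=k_i+1$, the change is $e_{ik}^\top H_t\Delta_t$. We have $|e_{ik}|_2^2\le2d$, and $e_{ik}$ is orthogonal to the noiseless part of each $p_j$. By (G3),
$$e_{ik}^\top H_te_{ik}\le2d\Big(\lambda+\frac{9N}{(80L^2)^2}\Big)\le\lambda^2.$$
Since $\Delta_t^\top H_t\Delta_t\le1$, the change is at most $\lambda$ in absolute value.
- If $k\ge k_i+2$, layers $k$ and $k-1$ are both closed, so $v_{t+1}$ vanishes on them. By (6), (G4) and $|a_{t+1}|_2\le2\sqrt N$,
$$|f_{ik,t+1}|\le\frac{2\sqrt d\cdot L\cdot2\sqrt N}{80L^2}\le\lambda.$$

Step 6 then restores the claim.

For any vector $z$ we have $c_k(e_{ik}\cdot z)^2=(z_{ik}-\sqrt2\,z_{i,k-1})^2\le2z_{ik}^2+4z_{i,k-1}^2$. Summing over open pairs with $k\ge1$, and using $|f_{ik}|\ge2\lambda$ for these pairs,
$$4\lambda^2(m_t-1)\le6|z_t|_2^2.$$
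For $t\le\tau$, (G3) gives $|z_t|_2\le\lambda L+6N/(80L^2)\le2\lambda L$. Hence $m_t\le7L^2$. ∎

We now bound the regret. Define
$$X_t=g_t\cdot(v_t-v^*)+\mathbf 1\{\text{round $t$ stores its example}\}\,\frac{|u_t|-|u_t^*|}{20S_t}.$$

**Lemma 4.** *On $\mathcal G$,*
$$\sum_{t\le\tau}X_t+\frac14\big(\lambda|v_{\tau+1}|_2^2+n_{\tau+1}\big)\le\sum_{t\le\tau}Y_t+O(\lambda L).$$

*Proof.* We use the identity
$$g_t\cdot(v_t-v^*)=-g_t\cdot\Delta_t+\phi_t\cdot(v_{t+1}-v^*)+\Delta_t^\top H_t(v^*-v_{t+1}).$$
The first term is at most $Y_t$, by (4) and Lemma 2.

For the second term, apply (3) with $z=v^\circ$, followed by (2), (6) and Lemma 3:
$$\sum_{t\le\tau}\phi_t\cdot(v_{t+1}-v^*)\le\sum_{t\le\tau}\phi_t\cdot(v^\circ-v^*)=-\sum_iw_i^*\sum_{k=1}^Kf_{ik,\tau+1}\le3\lambda K.$$

We split the third term according to the summands of $H_t$. Since $v_1=0$ and $|v^*|_2\le1$, the summand $\lambda I$ contributes
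$$\lambda\sum_{t\le\tau}\Delta_t\cdot(v^*-v_{t+1})\le\lambda\Big(v_{\tau+1}\cdot v^*-\tfrac12|v_{\tau+1}|_2^2\Big)\le\lambda-\tfrac\lambda4|v_{\tau+1}|_2^2.$$

Now let example $j$ be stored in round $t$ at scale $s$. While it is live, $a_j=p_j\cdot(v-v_t)$. The same telescoping shows that $p_jp_j^\top$ contributes at most
$$a_j\,p_j\cdot(v^*-v_t)-\tfrac12a_j^2,$$
where $a_j$ now denotes the final value. By (G1) and Lemma 2, $|p_j\cdot(v^*-v_t)|\le(|u_t^*|+4s)/(80s)$. Adding the second term of $X_t$, the total contribution of example $j$ is at most
$$\frac{|u_t^*|+4s}{40s}+\frac{3s-|u_t^*|}{20s}-\frac{a_j^2}2\le\frac14-\frac{a_j^2}2.$$
This is at most $-1/4$ for a retired example and at most $1/4$ for a live one. By Lemma 2, the sum over $j$ is at most $-n_{\tau+1}/4+O(\lambda)$. Adding the bounds proves the lemma. ∎

**Accuracy.** Fix a round $t\le\tau$. Condition on $\Xi$, the earlier rounds, the current example and its test readings. A clear example yields a gradient with probability $S_t^2$, and $\tilde x$ is unbiased. A wide example is stored with probability $20\eta S_t$, because $20\eta S_t\le S_t^2$. The conditional mean of $X_t/\eta$ is therefore

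- $\hat\sigma(u_t-u_t^*)$ for a clear example, where $\hat\sigma$ is the sign found by the test;
- $|u_t|-|u_t^*|$ for a wide example;
- $0$ for an undecided example.

Suppose that all test readings of the round satisfy the second inequality in (5). Then $\hat\sigma=\mathrm{sign}(u_t)$ in the first case and $|u_t|\le3h/2$ in the third. In all three cases the mean is at least $|u_t|-|u_t^*|-3h/2$.

Given $\Xi$ and the earlier rounds, this supposition fails with probability at most $2Le^{-L^2/8}\le h/8$. Even then, the mean is at least $|u_t|-|u_t^*|-4$. Hence
$$\mathbb E[X_t\mid\Xi,\text{ earlier rounds}]\ge\eta\,\big(F(w_t)-F^*-2h\big).\tag{7}$$

The event $\{t\le\tau\}$ is determined before round $t$, so (7) can be summed. Likewise $\mathbb E\sum_{t\le\tau}Y_t\le h^2T=\lambda L$.

Since $|w_t-w^*|_1\le2$, $S_t\ge h$ and $\rho_i\ge1/d$, the variable $\sum_{t\le\tau}|X_t|$ has second moment $e^{O(L)}$. By Cauchy–Schwarz and Lemma 1, its expectation over $\mathcal G^c$ is at most $1$. Combining (7) with Lemma 4, and using $2\eta hT\le\lambda L$, we obtain
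$$\eta\,\mathbb E\sum_{t\le\tau}\big(F(w_t)-F^*\big)+\frac14\,\mathbb E\Big[\mathbf 1_{\mathcal G}\big(\lambda|v_{\tau+1}|_2^2+n_{\tau+1}\big)\Big]=O(\lambda L).\tag{8}$$
Both terms on the left are nonnegative.

If the algorithm gives up in step 1, then $\lambda|v_{\tau+1}|_2^2+n_{\tau+1}\ge\lambda L^2$. By (8) and Lemma 1, with probability $1-O(1/L)\ge0.95$ the event $\mathcal G$ holds and $\tau=T$.

By (8), the variable $\frac1T\sum_{t\le\tau}(F(w_t)-F^*)$ has mean $O(h)$. For small $\kappa$, Markov's inequality makes it at most $\epsilon$ with probability at least $0.95$. When $\tau=T$, convexity then gives $F(\hat w)\le F^*+\epsilon$.

**Resource.** Work on $\mathcal G$. At scale $s$, a test reading costs at most $m_\tau L^4/s^2$, and measuring $\tilde x$ costs at most $m_\tau/s^2$. Of a stored reading we buy only the open layers and the first closed layer of each feature. Since $c_{k_i+1}\le2\rho_i$, this costs at most $3m_\tau L^4/s^2$ over the whole run. By Lemma 3, the total resource is at most
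$$35L^6\sum_{t\le T}\sum_s s^{-2}\,\mathbf 1\{U_t\le s^2\}.$$
The double sum has mean at most $TL$, so it is at most $20TL$ with probability at least $0.95$. In that case the total resource does not exceed the cap
$$700\,TL^7=700\,dL^{10}/h^2.$$

The three failure probabilities sum to less than $1/4$. At most $T$ examples are drawn and at most $N=dL^4$ are stored. Undoing the rescaling by $B$ completes the proof. ∎

### Proof of Theorem 2

In all three lower bounds, $y$ is a uniform sign and $x=yz$, with $z$ independent of $y$. Thus $F(w)=\mathbb E(1-w\cdot z)_+$, and measuring $x$ is equivalent to measuring $z$. Shifting a feature by $\delta$ changes the law of a measurement with resource $r$ by Kullback–Leibler divergence $r\delta^2/2$. By the chain rule, these divergences add in expectation along an adaptive run.

Under $P_j$, let $z$ equal $4\epsilon/B$ in coordinate $j$ and zero elsewhere. Under $P_0$, let $z=0$. Under $P_j$, excess risk at most $\epsilon$ forces $\hat w_j\ge3B/4$. These $d$ events are disjoint.

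The divergences $\mathrm{KL}(P_0\|P_j)$ between the laws of the run sum to at most $8\epsilon^2R/B^2$. Averaging over $j$ and applying the inequalities of Pinsker and Jensen,
$$\frac34\le\frac1d+\sqrt{\frac{4\epsilon^2R}{dB^2}}.$$
Since $d\ge2$, this gives $R\ge dB^2/(64\epsilon^2)$. ∎

### Proof of Theorem 3

Fix any feature $j$ and a set $J$ of $d_0$ other features. Let $\alpha=64\epsilon/\sqrt{d_0}$ and $\theta\in\{\pm\alpha\}^{J}$. Then $|\theta|_2\le1$ and $|\theta|_1\le B/4$. Define $z$ as follows, with unspecified coordinates zero.

- With probability $1/3$, set $z_j=-2/B$.
- With probability $2/3$, let $z_J=\sigma$ be a vector of uniform signs, and set $z_j=\frac2B(1-\theta\cdot\sigma)$.

Since $B\ge4$, all features lie in $[-1,1]$.

For a classifier $w$, put $\beta=2w_j/B$ and $Z=1-\beta+(\beta\theta-w_J)\cdot\sigma$. Using $Z_+=(Z+|Z|)/2$,
$$F(w)=\tfrac13(1+\beta)_++\tfrac23\mathbb EZ_+\ge\tfrac23+\tfrac13\mathbb E|Z|.$$
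The feasible choice $\beta=1$, $w_J=\theta$ attains $2/3$.

Jensen's inequality gives $\mathbb E|Z|\ge|1-\beta|$. Symmetry and Khintchine's inequality give $\mathbb E|Z|\ge|\beta\theta-w_J|_2/\sqrt2$. So excess risk at most $\epsilon$ implies
$$|w_J-\theta|_2\le3\epsilon+3\sqrt2\,\epsilon<8\epsilon.$$
In that case at most $(8\epsilon/\alpha)^2=d_0/64$ coordinates of $w_J$ have the wrong sign. An $\epsilon$-accurate learner thus makes at most $d_0/64+d_0/4$ sign errors in expectation.

Reveal to the learner the case and the vector $\sigma$ of every example. Flipping one coordinate of $\theta$ changes only $z_j$, and by at most $4\alpha/B$. If $R_j\le B^2/(64\alpha^2)$, the two runs have divergence at most $1/8$, and hence total variation distance at most $1/4$. For uniform $\theta$, each sign is then wrong with probability at least $3/8$. This is a contradiction.

Therefore $R_j>2^{-18}d_0B^2/\epsilon^2$. This holds for every $j$, and summing proves the lower bound.

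For the upper bound there are two learners with a uniform split. The first reserves the whole budget of Theorem 1 for each feature, for a total of $\tilde O(d^2B^2/\epsilon^2)$.

The second draws $n=O(B^2\log(2d)/\epsilon^2)$ examples. Linear predictors with $|w|_1\le B$ have Rademacher complexity at most $B\sqrt{2\log(2d)/n}$ [15]. So with probability $0.9$ the clean empirical risk is uniformly within $\epsilon/4$ of $F$. Measuring every entry with resource $O(B^2\log(nd)/\epsilon^2)$ makes all errors at most $\epsilon/(4B)$, with probability $0.9$. Minimizing the noisy empirical risk is then $\epsilon$-accurate, with total resource $\tilde O(dB^4/\epsilon^4)$. The better of the two learners matches the lower bound. ∎

### Proof of Theorem 4

We use one nonzero feature. First let $z=\pm1$ with $\mathbb P(z=1)=\frac12\pm\epsilon$. The sign of an $\epsilon$-optimal weight identifies the direction of the bias. Hence $n=\Omega(\epsilon^{-2})$, even without noise.

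It remains to show that $nr\le\epsilon^{-4}$ implies $r=\Omega(\epsilon^{-2}/\log^3(1/\epsilon))$. We use the classical method of matching moments. Let $k$ be the least odd integer with $k\ge4\log_2(1/\epsilon)+3$, and let $\delta=4k\epsilon$. For small $\epsilon$ we have $4\delta k^2\le1$.

Let $S$ be a sum of $k$ uniform signs, conditioned on their product. The two values of the product give laws $P_+$ and $P_-$, which are mirror images and have mean zero. By the formula for the top Fourier coefficient of majority, we can name them so that
$$\mathbb E_\pm\,\mathrm{sign}(S)=\pm\gamma,\qquad \gamma=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge\frac1k.$$

Let $z=-1/2$ with probability $1/3$, and $z=1/2+\delta S$ otherwise. Writing $u=1-w/2$, we have
$$F(w)\ge\tfrac23+\tfrac13\,\mathbb E\,|u-2\delta S+2\delta uS|,$$
with equality for $u\le2$.

Under $P_+$, the function $u\mapsto\mathbb E|u-2\delta S|$ has slope at most $-\gamma$ for $u<2\delta$. Also $|2\delta uS|\le2\delta k|u|$. Comparing with $u=2\delta$, every $u\le0$ has excess risk at least
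$$\tfrac13(\gamma-2\delta k)(2\delta+|u|)\ge\frac{\delta}{3k}>\epsilon.$$
The same holds for $u\ge0$ under $P_-$. An $\epsilon$-accurate learner therefore distinguishes the two laws, so its two runs have total variation distance at least $1/2$.

Adaptive measurements of one example with total resource at most $r$ can be simulated from a single observation $z+\mathcal N(0,1/r)$. Indeed, they are rescaled increments of a Brownian motion with drift $z$ on $[0,r]$, whose endpoint is a sufficient statistic.

Let $\varphi$ be the density of $\mathcal N(0,1/r)$. Up to a shift and a sign, the two densities of this observation differ by $\frac43\nabla^k\varphi$, where $\nabla\varphi(x)=\frac12(\varphi(x+\delta)-\varphi(x-\delta))$. Their total variation distance is therefore at most
$$\delta^k\|\varphi^{(k)}\|_1\le\delta^kr^{k/2}\sqrt{k!}\le(\delta^2rk)^{k/2}.$$
If $\delta^2rk\le1/4$, the distance for $n$ examples is at most
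$$nr\,\delta^2k\,2^{-(k-2)}\le\delta^2k/2<1/2,$$
a contradiction. Thus $r>1/(64k^3\epsilon^2)$, which proves the theorem. ∎
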